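# When Delayed Feedback Is Free in Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a kernel bandit problem, a learner maximises an unknown function from noisy evaluations, whose results may come back late. For the Matérn kernel of smoothness $\nu$ in dimension $d$, Vakili et al. (2023) bound the regret by $\tilde{\mathcal O}(T^{\frac{\nu+d}{2\nu+d}}+\mathbb E[\tau])$ with high probability, where $\tau$ is the delay. We determine how far this bound can be improved, by proving a lower bound and matching it up to a factor $1+o(1)$. The optimal regret is the value of an explicit game, and it is smaller than the sum of the costs of learning and of waiting. A delay as long as a fixed fraction of the entire delay-free regret costs nothing to leading order. Under long delays, learning costs nothing if $\nu\ge(4-d+\sqrt{d^2+16})/4$, and this threshold is sharp.

## 1 Introduction

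Kernel bandits model the optimisation of a black box by repeated experiments. When experiments are slow, new ones must be chosen before the results of earlier ones are known. Vakili et al. (2023) showed that such delays add only their mean to the usual regret bound.

Each term of that bound is necessary on its own. This does not tell us whether a learner has to pay both, because the two terms come from different functions. Waiting is expensive when the objective has large variations, whereas learning is expensive when it is flat except for a small hidden peak. Bounds that hold up to constants cannot settle the question, since a sum and a maximum differ by at most a factor of two.

In this paper, we settle it for Matérn kernels on $[0,1]^d$, at confidence levels such as $1-T^{-c}$. Let $R_0$ be the optimal regret with immediate feedback. Let $D$ be the time at which feedback starts to arrive, which is essentially $\mathbb E[\tau]$ for concentrated delays. We prove that the optimal regret is asymptotic to

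$$
\min_{\mu}\ \sup_{\|g\|\le1}\Big\{R_0\,(1-\|g\|^2)^{\frac{d}{2(2\nu+d)}}\,\mathrm{vol}(\arg\max g)^{\frac{\nu}{2\nu+d}}+D\Big(\max g-\int g\,d\mu\Big)\Big\}. \tag{1}
$$

Here $\mu$ is the distribution of the queries made before any feedback. The adversary spends part of its norm on a function $g$ that penalises these queries. It spends the rest on a peak hidden in the set where $g$ is maximal.

Formula (1) has three consequences.

- If $D\le\frac{\nu}{\sqrt2(2\nu+d)}R_0$, the delay does not even change the leading constant of the regret.
- If $\nu$ is at least the critical value above, then $R_0$ disappears from (1) once $D/R_0$ exceeds a constant. For smaller $\nu$ and short length scales it never disappears, so (1) is not a maximum either.
- The mean delay is not the right parameter in general. Geometric delays with mean $T^{0.99}$ are free for every $\nu$ and $d$.

## 2 Background and Related Work

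**Kernel bandits with immediate feedback.** For Matérn kernels, Scarlett et al. (2017) proved an $\Omega(T^{\frac{\nu+d}{2\nu+d}})$ lower bound by hiding a bump in the domain. Cai and Scarlett (2021) added a factor $(\log\frac1\delta)^{\frac{\nu}{2\nu+d}}$ at confidence $1-\delta$. Batched elimination attains these rates up to logarithms (Li and Scarlett, 2022). Ma and Scarlett (2026) give a lower bound for general kernels, and determine the expected Matérn regret up to constants for $\nu<2$. Our lower bound also uses a hidden bump and a change of measure. The new element is the trade-off between the bump and its background.

**Delayed feedback in stochastic bandits.** Additive delay penalties were obtained by Joulani et al. (2013) for finitely many arms and by Howson et al. (2023) for generalised linear bandits. Lancewicki et al. (2021) replaced the mean by a quantile. Schlisselberg et al. (2026) proved dimension-free quantile bounds for linear bandits.

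**Delayed feedback in kernel bandits.** The penalty of Verma et al. (2022) grows with the information gain. Vakili et al. (2023), the closest work to ours, removed this dependence by lengthening the elimination rounds, and the first stage of our algorithm follows their idea. Takeno and Iwazaki (2026) give further upper bounds for parallel queries. None of these results identifies how the two costs combine.

**Sharp constants in estimation.** The use of optimal recovery to obtain exact minimax constants is due to Korostelev (1993) and Donoho (1994). Our extremal function is the one in the inequality of Taikov (1968), used for Sobolev classes by Tsybakov (1998). Splitting a norm between a limit and a concentrating bump is familiar from concentration-compactness (Lions, 1985). Local polynomials were used in smooth bandits by Liu et al. (2021).

## 3 Problem Definition

Let $\mathcal X=[0,1]^d$. Let $k$ be the Matérn kernel with smoothness $\nu>0$, length scale $\lambda$ and $k(x,x)=1$. Put

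$$
s=\nu+\frac d2,\qquad \theta=\frac{d}{2\nu+d},\qquad \alpha=\frac{\nu}{2\nu+d}=\frac{1-\theta}2 .
$$

Integrals over frequencies are taken with respect to $(2\pi)^{-d}d\omega$. The spectral density of $k$ is $S(\omega)=A(2\nu/\lambda^2+|\omega|^2)^{-s}$, where $A$ makes $\int S=1$. On $\mathbb R^d$, the RKHS norm is $\|u\|^2=\int|\hat u|^2/S$. A function on $\mathcal X$ is identified with its extension of least norm. We write $k_x=k(x,\cdot)$ and $k_\mu=\int k_x\,d\mu(x)$, and $|\cdot|$ also denotes volume.

At time $t$, the learner selects $X_t\in\mathcal X$, which generates $y_t=f(X_t)+\xi_t$. The regret is $\mathcal R(T)=\sum_{t\le T}\Delta(X_t)$, where $\Delta(x)=\max_{\mathcal X}f-f(x)$.

**Assumption 3.1.** $\|f\|\le1$. Any other bound reduces to this one by rescaling the observations.

**Assumption 3.2.** The $\xi_t$ are independent, centred and $\sigma$-sub-Gaussian, with $\sigma>0$.

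Let $\mathcal R^*$ be the infimum of all $r$ for which some algorithm has $\Pr[\mathcal R(T)>r]\le\delta$ for every such $f$ and noise. Algorithms may be randomised, and they know $k,\sigma,T,\delta$ and the delay law. We let $T\to\infty$ with $k$ and $\sigma$ fixed, while $\delta$ and the delay law may depend on $T$. Write $L=\log(1/\delta)$ and $\ell=\log(T/\delta)$.

**Assumption 3.3.** $L/\log\log T\to\infty$ and $L=T^{o(1)}$.

With $q(\omega)=|\omega|^{2s}/A$ and $I=\int(1+q)^{-1}$, define

$$
C_*=\sqrt{\frac{I}{\theta^\theta(1-\theta)^{1-\theta}}},\qquad \varepsilon=C_*\Big(\frac{2\sigma^2L}{T}\Big)^{\alpha},\qquad R_0=T\varepsilon .
$$

**Delayed feedback.** The observation $y_t$ arrives at the end of step $t+\tau_t$. The delays are i.i.d. nonnegative integers with distribution function $F$, independent of everything else. Define

$$
D(n)=\min\{t\in\mathbb N:\ tF(t)\ge n\},\qquad D=D(1).
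$$

Thus $D(n)$ is roughly the time needed to collect $n$ observations. We call $D$ the *onset*, and assume throughout that $D\le T$. The next assumption says that feedback builds up quickly after the onset. Only the upper bound uses it.

**Assumption 3.4.** For some fixed $\gamma\in(0,\alpha)$ and $C$:

1. $D(\ell^p)=D+o(D+R_0)$ for every fixed $p>0$;
2. $D(n)\le C\big(n+n^\gamma(D+R_0)\big)$ for $1\le n\le T$;
3. $F(\bar t)\to1$, where $\bar t=\lceil T^\gamma(D+R_0)\rceil$.

Section 7 verifies this for the sub-exponential delays of Vakili et al. (2023) with fixed parameters, for the Poisson delays of their experiments, and for other laws.

## 4 Confidence Bounds

We use two estimators. The first works on any set but loses logarithmic factors.

**Lemma 4.1 (Survey).** Let $r\in(0,1]$, and let $Z\subset\mathcal X$ be a compact set covered by $N$ cubes of side $r^{1/\nu}$. There is a procedure with a *size* $n\le C\ell r^{-2}N$ and the following property. Given a *window* $t$ with $F(t)>0$, it makes at most $3n/F(t)$ queries in $Z$, waits $t$ steps, and returns an upper semicontinuous estimate $\bar f$. If $n\le T$, then $\sup_Z|\bar f-f|\le r$ with probability at least $1-\delta/T$.

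The second estimator works on cubes and loses almost nothing. Let $m=\lceil s\rceil$. For a filter $W$, write $W_h=h^{-d}W(\cdot/h)$ and

$$
[W]^2=\int\frac{|1-\hat W|^2}{q},\qquad C_W=\Big(\frac{[W]}\theta\Big)^\theta\Big(\frac{\|W\|_2}{1-\theta}\Big)^{1-\theta}.
$$

**Lemma 4.2.** For every $\eta\in(0,1)$, there is $W\in C_c^\infty(\mathbb R^d)$ with $C_W\le(1+\eta)C_*$ such that convolution with $W_h$ preserves polynomials of degree at most $m$. It satisfies $\|u-W_h*u\|_\infty\le[W]h^\nu\|u\|$.

Fix $\eta$ and $W$. Let $Q\subset Q^+\subset\mathcal X$ be cubes, and let $g$ be a known function with $\|f-g\|\le\beta$. For $N>0$, define

$$
u_N=(1+\eta)\sqrt{2\sigma^2L|Q^+|/N},\qquad \rho(N)=C_W\beta^\theta u_N^{1-\theta}.
$$

Choose $h$ so that $\beta[W]h^\nu=\theta\rho(N)$. Equivalently, $u_N\|W\|_2h^{-d/2}=(1-\theta)\rho(N)$. From observations $y_1,\dots,y_N$ at independent uniform points $Y_1,\dots,Y_N\in Q^+$, form

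$$
\tilde f(x)=g(x)+\frac{|Q^+|}{N}\sum_{i=1}^NW_h(x-Y_i)\big(y_i-g(Y_i)\big). \tag{2}
$$

**Lemma 4.3.** There is $c_0=c_0(W,\sigma,\eta)>0$ with the following property. Suppose that $\|f-g\|_{L_\infty(\mathcal X)}\le c_0$, $\rho(N)\le c_0$ and $Q-h\,\mathrm{supp}\,W\subset Q^+$. Then, for $x\in Q$, $z\in(0,1]$ and either sign,

$$
|\mathbb E\tilde f(x)-f(x)|\le\theta\rho(N),\qquad \Pr\big[\pm(\tilde f(x)-\mathbb E\tilde f(x))>z(1-\theta)\rho(N)\big]\le e^{-(1+\eta)z^2L}.
$$

## 5 Level Scanning with Delays

The algorithm takes $\eta\in(0,1)$ and a probability measure $\mu$ on $\mathcal X$. Its first stage finds the nearly optimal region and bounds the norm left for a peak. The second measures the background in that region, and the third searches for peaks at decreasing levels.

Put $\zeta=\eta\varepsilon$ and $r_j=2^{J-j}\ell^2\varepsilon$, where $J$ is chosen so that $1\le r_1\ell^{\alpha/(\alpha-\gamma)}<2$. Divide $\mathcal X$ into closed *boxes* of side $w=1/\lceil\varepsilon^{-1/(\nu+d/8)}\rceil$. For a box $Q$, let $Q^+$ be the concentric cube of side $(1+\eta)w$. All boxes carry congruent regular grids of spacing $\varepsilon^{1/\nu}/\ell^3$.

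**Algorithm 1 (Level Scanning with Delays).**

*Stage 1.* Set $\mathcal X_0=\mathcal X$. For $j=1,\dots,J$, survey $\mathcal X_{j-1}$ at accuracy $r_j$ and set
$$\mathcal X_j=\{x\in\mathcal X_{j-1}:\bar f_j(x)\ge\max\bar f_j-3r_j\}.$$
If $n_j$ is the size of the survey, its window is $t_1=D(\ell n_1)$ for $j=1$ and $D(n_j)$ otherwise. During the first wait, play points $z_1,\dots,z_{t_1}$ with $\|\sum_ik_{z_i}-t_1k_\mu\|\le\sqrt{t_1}$. Let $g$ have least norm subject to $\sup_{\mathcal X}|g-\bar f_1|\le r_1$, and set $\beta=\max\{\eta,\sqrt{1-\|g\|^2}\}$.

*Stage 2.* A box that meets $\mathcal X_J$ is *inner* if $Q^+\subset\mathcal X_{J-3}$, and *outer* otherwise. Survey the centres of the inner boxes, together with the part of $\mathcal X_J$ in the outer boxes, at accuracy $\zeta$ and with window $\bar t$. Let $c_Q$ be the estimate at the centre of $Q$. Let $V$ be the largest estimate, attained at $\hat x$. Fix the levels $U_i=V+41\ell^2\varepsilon-i\zeta$.

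*Stage 3.* For $i=1,2,\dots$:

1. If $U_i<V+\zeta$, commit to $\hat x$ for all remaining steps.
2. For each inner box, let $N_{Q,i}$ be the least integer with $(1+\eta)\rho(N_{Q,i})\le U_i-c_Q$, and put $n=N_{Q,i}-N_{Q,i-1}$, where $N_{Q,0}=0$. Send $\lceil(1+\eta)n+\ell^2\rceil$ uniform queries to $Q^+$, and keep the first $n$ with delay at most $\bar t$. After the last box, wait $\bar t$ steps.
3. Compute (2) in each inner box from its $N_{Q,i}$ observations. Flag a grid point $x$ if $\tilde f(x)+\rho(N_{Q,i})>U_i+2\zeta$.
4. Survey the flagged points at accuracy $\zeta$ and with window $\bar t$, padding the survey to exactly $\lceil T/\ell^5\rceil+\bar t$ steps. If the largest estimate exceeds $V$, update $V$ and $\hat x$.

The points $z_i$ exist because independent draws from $\mu$ give expected squared norm at most $t_1$. In all other waiting or padding steps, the algorithm plays any point of the latest $\mathcal X_j$. It stops at time $T$, and acts arbitrarily if an instruction cannot be carried out.

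## 6 Analysis

For $\|g\|\le1$, let $v(g)=|\arg\max_{\mathcal X}g|$ and $\Delta_\mu(g)=\max_{\mathcal X}g-\int g\,d\mu$. For $a,b\ge0$, define

$$
\Psi_{a,b}(\mu,g)=a(1-\|g\|^2)^{\theta/2}v(g)^\alpha+b\Delta_\mu(g),\qquad \Phi(a,b)=\min_\mu\sup_{\|g\|\le1}\Psi_{a,b}(\mu,g).
$$

The minimum over probability measures is attained, since the supremum is Lipschitz in $k_\mu$ and the set of all $k_\mu$ is compact.

**Theorem 6.1.** Under Assumptions 3.1–3.3, for any delay laws with $D\le T$,
$$\mathcal R^*\ge(1-o(1))\,\Phi(R_0,D).$$
This holds already for Gaussian noise.

**Theorem 6.2.** If Assumption 3.4 also holds, then
$$\mathcal R^*=(1+o(1))\,\Phi(R_0,D).$$

*Proof sketch.* For the lower bound, the learner's first $D$ queries determine $\mu$, and we choose $g$ in response. We add a narrow bump at a rarely queried maximiser of $g$. The bump is almost orthogonal to $g$, so it can use all of the remaining norm. For the upper bound, $f$ is almost constant on almost every nearly optimal box. A query to such a box costs about its confidence width, and concavity bounds the sum of the widths. The other boxes are so few that surveying them is negligible. Full proofs are in the appendix. ∎

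Immediate feedback is the case $D=1$, so $R_0$ is the cost of learning alone. To describe the cost of waiting alone, let $\mu_*$ minimise the energy $\|k_\mu\|^2$, and put $\kappa=(1-\|k_{\mu_*}\|^2)^{1/2}$.

**Theorem 6.3.** Let $a,b>0$ and $\nu_c=(4-d+\sqrt{d^2+16})/4$.

- **(a)** $\max\{a,\kappa b\}\le\Phi(a,b)<a+\kappa b$.
- **(b)** $\Phi(a,b)=a$ whenever $b\le\alpha a/\sqrt2$.
- **(c)** If $\nu\ge\nu_c$, there is $C_1=C_1(k)$ such that $\Phi(a,b)=\kappa b$ whenever $b\ge C_1a$.
- **(d)** If $\nu<\nu_c$ and the support of $\mu_*$ meets $(0,1)^d$, then $\Phi(a,b)>\kappa b$ for all $a,b>0$. The support condition holds for all sufficiently small $\lambda$.

**Corollary 6.4.** Under Assumptions 3.1–3.3, let the delays be Poisson, or sub-exponential with fixed parameters, with $\mathbb E[\tau]\le T/2$. Then $\mathcal R^*\sim\Phi(R_0,\mathbb E[\tau])$. In particular:

- if $\mathbb E[\tau]\le\alpha R_0/\sqrt2$, the ratio of the optimal regrets with and without delay tends to $1$;
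- if $\nu\ge\nu_c$ and $\mathbb E[\tau]\ge C_1R_0$, then $\mathcal R^*\sim\kappa\,\mathbb E[\tau]$.

Both regimes include delays of the same order as $R_0$. In that range, the sum $R_0+\kappa\mathbb E[\tau]$ overstates the optimal regret by a constant factor.

## 7 Examples

**Concentrated delays.** In the setting of Corollary 6.4, standard tail bounds give $\Pr[|\tau-\mathbb E\tau|\ge u]<1/T$ for some $u=\mathcal O(\sqrt T\log T)=o(R_0)$. Hence, for $n\ge1$,
$$\mathbb E\tau-u\le D\le D(n)\le\mathbb E\tau+u+2n+1.$$
This gives Assumption 3.4. Since $\Phi$ is Lipschitz, the corollary follows.

**Delays with a minimum duration.** Let $\tau=\lfloor MY\rfloor$, where $Y$ is a fixed finite random variable with essential infimum $y_0>0$, $M\to\infty$ and $My_0\le T/2$. For every $y>y_0$,
$$My_0-1\le D\le D(n)\le My+n/\Pr[Y\le y]+1.$$
Assumption 3.4 holds, and $\mathcal R^*\sim\Phi(R_0,My_0)$, even if $\mathbb E[\tau]=\infty$.

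**Geometric delays.** If the mean is $M\in[1,T^{1-c}]$, then $F(t)\ge c'\min\{1,t/M\}$. So $D(n)\le C(n+\sqrt{Mn})\le 2C(n+n^\gamma M^{1-\gamma})$. Assumption 3.4 holds for $\gamma$ close to $\alpha$, and $D=o(R_0)$. Thus $\mathcal R^*\sim R_0$.

**Common kernels.** For $\nu=5/2$, Theorem 6.3(c) applies in every dimension. For $\nu=3/2$, it applies when $d\ge3$. For $\nu=1/2$ and $d=1$, the measure $\mu\propto\delta_0+\delta_1+dx/\lambda$ has constant $k_\mu$, so it is $\mu_*$. In this case (d) applies for every $\lambda$, with
$$R_0=(4\sigma^2L/\lambda)^{1/4}T^{3/4},\qquad\kappa=(1+2\lambda)^{-1/2}.$$

## 8 Conclusion

For Matérn kernels, the costs of waiting and of learning draw on the same norm budget and the same volume, and formula (1) describes the trade-off exactly. The results are asymptotic and concern high confidence levels. Our algorithm serves to match the lower bound, and we make no claim about its practical performance. We have not determined the corresponding formula for expected regret, or for delay laws outside Assumption 3.4.

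## A Proofs

Constants $C,c>0$ may depend on $k,\sigma,\eta$ and the constants of Assumption 3.4, but not on $T$ or $f$. We take $T$ large. Assumption 3.3 gives

$$
\ell=T^{o(1)},\qquad \varepsilon=T^{-\alpha+o(1)},\qquad \varepsilon^{-2-d/\nu}=\varepsilon^{-1/\alpha}\le T,\qquad \ell^Ce^{-cL}\to0 .
$$

The function $\Phi$ is homogeneous and Lipschitz. It is positive away from the origin by Theorem 6.3(a), whose proof is independent of the other theorems. It therefore suffices to prove Theorems 6.1 and 6.2 along subsequences on which $(R_0,D)/(R_0+D)\to(a,b)$.

**The extremal function.** Define $\phi$ by $\hat\phi=1/(1+q)$. By scaling, $\int(1+tq)^{-1}=It^{-\theta}$. Differentiating at $t=1$ gives

$$
\phi(0)=I,\qquad \int q|\hat\phi|^2=[\phi]^2=\theta I,\qquad \|\phi\|_2^2=(1-\theta)I. \tag{3}
$$

In particular, $C_\phi=C_*$. We also use the change of variables

$$
\|u(\cdot/h)\|^2=h^{-2\nu}A^{-1}\int(2\nu h^2/\lambda^2+|\omega|^2)^s|\hat u|^2. \tag{4}
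$$

### A.1 Proof of Theorem 6.1

Fix $\eta\in(0,1/2)$ and any sequence of algorithms. Let the noise be $N(0,\sigma^2)$.

**Step 1 (Queries before the onset).** Let $n=D-1$ if $D\ge3$, and $n=0$ otherwise. Let $Z_1,\dots,Z_n$ be the points that the algorithm selects if no feedback arrives. They depend only on its random seed. Let $\mu_T$ be their expected empirical distribution, chosen arbitrarily if $n=0$. Pass to a subsequence with $\mu_T\to\mu$ weakly, and fix $g$ with $\Psi_{a,b}(\mu,g)\ge\Phi(a,b)-\eta$. Write $v=v(g)$ and $\beta=\sqrt{1-\|g\|^2}$.

Let $\mathcal E_1$ be the event that $\tau_1,\dots,\tau_n>n$ and

$$
\sum_{t\le n}\big(\max g-g(Z_t)\big)\ge n\big(\Delta_\mu(g)-2\eta\big). \tag{5}
$$

For $n\ge2$ we have $F(n)<1/n$, so the delay condition has probability at least $1/4$. A variable in $[0,2]$ is at least its mean minus $\eta$ with probability at least $\eta/2$. By independence, $\Pr[\mathcal E_1]\ge\eta/8$. On $\mathcal E_1$, we have $X_t=Z_t$ for $t\le n$. If $\beta v=0$, taking $f=g$ already gives (7) below, so assume $\beta v>0$.

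**Step 2 (The bump).** Let $\psi=c_T\phi(\cdot/h)$, where $c_T,h>0$ solve

$$
c_T^2h^{-2\nu}\theta I=(1-\eta)^2\beta^2,\qquad c_T^2h^d(1-\theta)I=(1-\eta)^2\,\frac{2\sigma^2Lv}{T}.
$$

Then $h\to0$. By (3) and (4),

$$
\|\psi\|\to(1-\eta)\beta,\qquad \|\psi\|_2^2=(1-\eta)^2\frac{2\sigma^2Lv}T,\qquad \psi(0)=(1-\eta)\beta^\theta v^\alpha\varepsilon. \tag{6}
$$

The part of $g$ at frequencies above $h^{-1/2}$ has norm $o(1)$, and so does the part of $\psi$ at frequencies below $h^{-1/2}$. Hence $\langle g,\psi(\cdot-z)\rangle\to0$ uniformly in $z$. For large $T$, every $f_z=g+\psi(\cdot-z)$ therefore has norm at most $1$.

**Step 3 (Hiding the bump).** Let $V_z=\sum_{t\le T}\psi(X_t-z)^2$. The average of $V_z$ over $z\in\arg\max g$ is always at most $T\|\psi\|_2^2/v$. So some maximiser $z$ of $g$ satisfies $\mathbb E_g[V_z\mid\mathcal E_1]\le(1-\eta)^2\,2\sigma^2L$. By Markov's inequality, the event
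$$\mathcal E_2=\mathcal E_1\cap\{V_z\le(1-\eta)2\sigma^2L\}$$
has $\Pr_g[\mathcal E_2]\ge\eta^2/8$.

Consider the joint law of the seed, the delays and $y_1,\dots,y_T$. The log-likelihood ratio of $f_z$ to $g$ is $G-V_z/(2\sigma^2)$, where
$$G=\sigma^{-2}\sum_t\psi(X_t-z)\big(y_t-g(X_t)\big).$$
The exponential martingale inequality gives $\Pr_g[G\le-\eta L/2,\ V_z\le2\sigma^2L]\le e^{-\eta^2L/16}$. Thus $\mathcal E_3=\mathcal E_2\cap\{G>-\eta L/2\}$ has $\Pr_g[\mathcal E_3]\ge\eta^2/16$, and

$$
\Pr\nolimits_{f_z}[\mathcal E_3]\ge\frac{\eta^2}{16}e^{-(1-\eta/2)L}>\delta .
$$

**Step 4 (Cumulative regret).** On $\mathcal E_3$, the regret under $f_z$ is at least

$$
\sum_t\big(f_z(z)-f_z(X_t)\big)\ge\sum_{t\le n}\big(\max g-g(X_t)\big)+T\psi(0)-\sqrt{TV_z}.
$$

Since $\alpha<1/2$, the last term is $\mathcal O(\sqrt{TL})=o(R_0)$. By (5) and (6), with probability greater than $\delta$,

$$
\mathcal R(T)\ge(R_0+D)\big(\Phi(a,b)-3\eta-o(1)\big). \tag{7}
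$$

As $\eta$ was arbitrary, the theorem follows. ∎

### A.2 Proofs of the confidence bounds

Let $e(u,P)$ be the uniform distance on a cube $P$ from $u$ to the polynomials of degree at most $m$. Since $s>d/2$, a cube of side $H$ satisfies $e(u,P)\le CH^{s-d/2}|u|_{W^{s,2}(P)}$, for integer or fractional $s$ (Birman and Solomjak, 1967; Dupont and Scott, 1980). The squared Sobolev seminorm is superadditive over cubes with disjoint interiors, and is at most $C\|u\|^2$ on $\mathcal X$. So a partition of $\mathcal X$ into cubes of side $H$ satisfies

$$
\sum_Pe(u,P)^2\le CH^{2\nu}\|u\|^2. \tag{8}
$$

**Proof of Lemma 4.1.** Let $n_0$ be the dimension of the polynomial space. By (8), choose $H\asymp r^{1/\nu}$ so that $e(f,P)\le r/(2n_0+2)$ for all $P$. At most $CN$ cubes meet $Z$.

For each such cube, take a basis of the restrictions of the polynomials to $Z\cap P$. Choose nodes in $Z\cap P$ that maximise the absolute determinant of its evaluation matrix. There are at most $n_0$ nodes, and by Cramer's rule their Lagrange functions are bounded by $1$ on $Z\cap P$.

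Let $K=\lceil C\ell r^{-2}\rceil$, and let $n$ be $K$ times the total number of nodes. Query each node $\lceil2K/F(t)\rceil$ times, and average the first $K$ observations with delay at most $t$. For large $C$, Chernoff bounds show that these observations exist and that their average has error at most $r/(2n_0)$, except with probability $3e^{-4\ell}$. A union bound over the nodes gives failure probability at most $\delta/T$.

Interpolating the averages gives error at most $r/2+(n_0+1)e(f,P)\le r$. On shared faces, take the largest interpolant. ∎

**Proof of Lemma 4.2.** The bias bound follows from Cauchy–Schwarz and $S\le1/q$:
$$|u-W_h*u|\le\|u\|\Big(\int|1-\hat W(h\omega)|^2/q\Big)^{1/2}=[W]h^\nu\|u\|.$$

Take $\chi_0\in C_c^\infty$ with integral $1$, and define $W_0\in C_c^\infty$ by $\hat W_0=1-(1-\hat\chi_0)^{2m}$. Then $\phi-W_0$ lies in the Hilbert space $\mathcal G$ of real functions with squared norm $\int|\hat u|^2(1+1/q)$.

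Functions with $\hat u\in C_c^\infty(\mathbb R^d\setminus\{0\})$ are dense in $\mathcal G$, and each equals $(\nabla^2)^m\chi$ for a Schwartz function $\chi$. Moreover, $\|(\nabla^2)^m\chi\|_{\mathcal G}\le C\|\chi\|_{W^{2m,2}}$, and $C_c^\infty$ is dense in $W^{2m,2}$.

We can therefore choose $W=W_0+(\nabla^2)^m\chi$, with $\chi\in C_c^\infty$ and $\|W-\phi\|_{\mathcal G}$ arbitrarily small. Then $C_W$ is arbitrarily close to $C_\phi=C_*$. Polynomials are preserved because $1-\hat W=\mathcal O(|\omega|^{2m})$ at the origin and $2m>m$. ∎

**Proof of Lemma 4.3.** Let $u=f-g$. Then $\mathbb E\tilde f(x)-f(x)=(W_h*u-u)(x)$, so Lemma 4.2 gives the bias bound.

Put $w_i=W((x-Y_i)/h)$ and $G_i=w_i(u(Y_i)+\xi_i)$. For real $t$, we have $\mathbb E[e^{tG_i}\mid Y_i]\le e^{B_i}$, where $B_i=tw_iu(Y_i)+t^2\sigma^2w_i^2/2$. If $|t|$ and $c_0$ are small, then $|B_i|\le1$ and $B_i^2\le\eta t^2\sigma^2w_i^2/2$. From $e^B\le1+B+B^2$, we obtain

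$$
\log\mathbb Ee^{t(G_i-\mathbb EG_i)}\le\frac{(1+\eta)t^2\sigma^2}{2}\cdot\frac{h^d\|W\|_2^2}{|Q^+|}.
$$

For a deviation $y\le c_0$ of $\tilde f(x)$, take $|t|=y/((1+\eta)\sigma^2\|W\|_2^2)$, which is small. The Chernoff bound is then
$$\exp\Big(-\frac{y^2Nh^d}{2(1+\eta)\sigma^2|Q^+|\|W\|_2^2}\Big).$$
Substituting $y=z\,u_N\|W\|_2h^{-d/2}$ completes the proof. ∎

### A.3 Proof of Theorem 6.2

Run Algorithm 1 with fixed $\eta$ and with $\mu$ attaining $\Phi(a,b)$. Call a quantity *negligible* if it is $o(R_0+D)$ uniformly in $f$. There are at most $41\ell^2/\eta$ levels and $\mathcal O(\ell^2)$ surveys. So, except with probability $o(\delta)$, every survey of size at most $T$ that fits its allotted time succeeds. We exclude this failure event, and three more in Step 3.

**Step 1 (Elimination).** By induction on $j$,

$$
\{\Delta\le r_j\}\subset\mathcal X_j\subset\{\Delta\le5r_j\}. \tag{9}
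$$

The sizes satisfy $n_j\le C\ell r_j^{-1/\alpha}\le T$, and $n_1\le\ell^C$. By Assumption 3.4(1), $t_1=D+o(R_0+D)$. The first survey makes at most $3t_1/\ell$ queries, and the first wait costs at most $t_1\Delta_\mu(f)+\sqrt{t_1}$. Together they cost at most $D\Delta_\mu(f)$ plus a negligible amount.

Survey $j\ge2$ lasts at most $4D(n_j)$ steps, each with regret at most $10r_j$. By Assumption 3.4(2), these surveys cost at most

$$
C\sum_j\Big(\ell r_j^{1-1/\alpha}+\ell^\gamma r_j^{1-\gamma/\alpha}(R_0+D)\Big)\le C\big(R_0/\ell+\ell^{\gamma-1}(R_0+D)\big),
$$

which is negligible. Every later query lies in $\mathcal X_{J-3}$, so it has regret at most $40\ell^2\varepsilon$.

The function $g$ is the projection of $0$ onto a closed convex set containing $f$. Hence

$$
\|f-g\|^2\le1-\|g\|^2\le\beta^2,\qquad \sup_{\mathcal X}|f-g|\le2r_1\to0. \tag{10}
$$

**Step 2 (Almost all boxes are flat).** Call $Q$ *flat* if $Q^+\subset\mathcal X$, the oscillation of $f$ on $Q^+$ is at most $\varepsilon/\ell$, and $e(f-g,Q^+)\le\varepsilon/\ell$. We claim that

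$$
\text{the non-flat boxes meeting }\mathcal X_J\text{ have total volume at most }T^{-c}. \tag{11}
$$

Partition $\mathcal X$ into cubes $P$ of side $H=1/\lceil\varepsilon^{-1/(\nu+d/4)}\rceil$. Each of $\varepsilon^{1/\nu}/w$, $w/H$ and $H^{2s}/\varepsilon^2$ is at most a negative power of $T$.

Boxes for which $Q^+$ is not inside a single $P$ have total volume at most $Cw/H$. By (8), the cubes on which $e(f,P)$ or $e(f-g,P)$ exceeds $\varepsilon/(4\ell)$ have total volume at most $C\ell^2H^{2s}/\varepsilon^2$.

On any other $P$, take a polynomial $p$ with $|\Delta-p|\le\varepsilon/(4\ell)$, and let $M=\sup_P|p|$. Equivalence of norms on polynomials gives $|\nabla p|\le CM/H$. If $Q^+\subset P$ and $Q$ is not flat, then $p$ oscillates by more than $\varepsilon/(2\ell)$ on $Q^+$. Hence $\varepsilon\le C\ell Mw/H$. If $Q$ also meets $\mathcal X_J$, then (9) gives, on $Q$,
$$|p|\le6\ell^2\varepsilon+CMw/H\le C\ell^3Mw/H.$$

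The Remez inequality of Brudnyi and Ganzburg (1973) states that $M\le(4d|P|/|E|)^m\sup_E|p|$ for every $E\subset P$ of positive measure. So these boxes occupy at most a fraction $C(\ell^3w/H)^{1/m}$ of $P$. This proves (11).

By (9), a flat box meeting $\mathcal X_J$ is inner. The survey of Stage 2 therefore has size at most $C\ell\varepsilon^{-2}(w^{-d}+T^{-c}\varepsilon^{-d/\nu})\le T^{1-c'}$. Since $F(\bar t)\to1$, its queries have negligible regret.

**Step 3 (Confidence intervals and flags).** For inner boxes and scanned levels, $\zeta\le U_i-c_Q\le83\ell^2\varepsilon$. Since $\rho(N)\asymp\varepsilon(Tw^d/N)^\alpha$ and $Tw^d\ge\varepsilon^{-2}$, the minimality of $N_{Q,i}$ gives

$$
T^c\le N_{Q,i}\le CTw^d,\qquad U_i-c_Q\le(1+\eta)^2\rho(N_{Q,i}). \tag{12}
$$

The bandwidths are $\mathcal O((\ell^2\varepsilon)^{1/\nu})=o(w)$. Together with (10), this shows that Lemma 4.3 applies.

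Given the first two stages, the times of all scanning queries are fixed, because the surveys are padded. For the analysis, generate the scans at all possible levels even if the algorithm stops earlier. By Assumption 3.4(3) and Hoeffding's inequality, each scan of a box returns too few observations with probability at most $e^{-c\ell^2}$. The total probability is $o(\delta)$. Condition also on delays for which this does not happen. The samples of different boxes are then independent.

*A point near the maximiser.* Suppose that a fixed maximiser $x^*$ of $f$ lies in an inner box $Q$, and let $x^\circ$ be the nearest grid point of $Q$. Choose $h_0$ with $[W]h_0^\nu=\zeta/4$. On $Q$, we have $|f-W_{h_0}*f|\le\zeta/4$. Also $|\nabla W_{h_0}*f|\le C\ell^2\varepsilon/h_0$, because $f$ oscillates by at most $40\ell^2\varepsilon$ on $Q^+$. Hence $\Delta(x^\circ)\le\zeta/2+C\varepsilon/\ell\le\zeta$. By Lemma 4.3, except with probability $C\ell^2e^{-(1+\eta)L}=o(\delta)$,

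$$
f(x^\circ)\le\tilde f(x^\circ)+\rho(N_{Q,i})\quad\text{at every level }i. \tag{13}
$$

*The number of flags.* Let $x$ be a grid point of a flat inner box $Q$. Since $W$ preserves polynomials, the bias at $x$ is at most $(1+\|W\|_1)\varepsilon/\ell$. Therefore $\mathbb E\tilde f(x)\le c_Q+2\zeta$. A flag at $x$ then requires a deviation larger than $\eta\rho(N_{Q,i})$, which has probability at most $e^{-\eta^2L}$.

Apply Hoeffding's inequality to the flagged fractions of the flat boxes. At each level, their sum is at most $w^{-d}e^{-\eta^2L}+\sqrt{\ell w^{-d}}$, except with probability $e^{-2\ell}$. Over all levels, this failure probability is $o(\delta)$.

There are at most $C\ell^{3d}\varepsilon^{-d/\nu}$ grid points in all. By (11), each survey of Stage 3 thus has size at most
$$C\ell^{3d+1}T\big(T^{-c}+e^{-\eta^2L}\big)=o(T/\ell^5),$$
and fits its allotted time. These surveys, and all the waits after Stage 1, cost at most $C\ell^2(T/\ell^5+\bar t)\,\ell^2\varepsilon$. This is negligible because $\gamma<\alpha$.

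**Step 4 (Instantaneous regret).** After level $i$,

$$
\max f\le\max\{U_i,V\}+3\zeta. \tag{14}
$$

For $i=0$, this follows from $\hat x\in\mathcal X_{J-3}$. For $i\ge1$ there are three cases. If $x^*$ lies in an outer box, Stage 2 gives $V\ge\max f-\zeta$. If $x^\circ$ is flagged, then $V\ge\max f-2\zeta$. Otherwise, (13) gives $\max f\le U_i+3\zeta$.

If the algorithm commits at level $i$, then $U_{i-1}<V+2\zeta$. By (14), $\Delta(\hat x)\le6\zeta$.

Now let $i$ be the last level whose scan begins by time $T$, if there is one. At its start $V\le U_i-\zeta$, so (14) gives $\max f\le U_i+4\zeta$. Let $n_Q$ be the total number of scanning queries made for $Q$. Then
$$n_Q\le(1+\eta)N_{Q,i}+C\ell^4\le(1+\eta)^2N_{Q,i}.$$
If $Q$ is flat, then $f\ge c_Q-2\zeta$ on $Q^+$. By (12), each of these queries has regret at most

$$
U_i-c_Q+6\zeta\le(1+\eta)^3\rho(n_Q)+6\zeta .
$$

By (11) and (12), the non-flat boxes receive at most $CT^{1-c}$ queries, which have negligible regret.

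**Step 5 (Bounding cumulative regret).** Let $K$ be the number of inner boxes, and let $v=Kw^d$. The function $n\rho(n)$ is increasing and concave, and $\sum_Qn_Q\le T$. So, if $K\ge1$,

$$
\sum_Qn_Q\rho(n_Q)\le T\rho(T/K)\le(1+\eta)^{d+2}\beta^\theta v^\alpha R_0 .
$$

With probability at least $1-\delta$, we have shown that

$$
\mathcal R(T)\le D\Delta_\mu(f)+\big((1+\eta)^{d+5}\beta^\theta v^\alpha+6\eta\big)R_0+o(R_0+D). \tag{15}
$$

Let $v_r(g)=|\{x\in\mathcal X:g(x)\ge\max g-r\}|$, and let $\Psi^r$ be $\Psi_{a,b}$ with $v_r$ in place of $v$. By (9) and (10), $v\le v_{5r_1}(g)$ and $\Delta_\mu(f)\le\Delta_\mu(g)+4r_1$. Also $\beta^\theta\le(1-\|g\|^2)^{\theta/2}+\eta^\theta$. Thus (15) gives

$$
\frac{\mathcal R(T)}{R_0+D}\le\sup_{\|g\|\le1}\Psi^{5r_1}(\mu,g)+C_d\,\eta^\theta+o(1),
$$

where $C_d$ depends only on $d$.

It remains to remove the tolerance $5r_1$. Take any $r_n\to0$ and any $g_n$ in the unit ball. By Arzelà–Ascoli and weak compactness, a subsequence converges uniformly to some $g_\infty$ with $\|g_\infty\|\le\liminf\|g_n\|$. For each $r>0$, eventually $v_{r_n}(g_n)\le v_r(g_\infty)$, and $v_r(g_\infty)\downarrow v(g_\infty)$ as $r\downarrow0$. Along this subsequence,
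$$\limsup_n\Psi^{r_n}(\mu,g_n)\le\Psi_{a,b}(\mu,g_\infty)\le\Phi(a,b).$$
Hence $\limsup\mathcal R^*/(R_0+D)\le\Phi(a,b)+C_d\eta^\theta$. Letting $\eta\to0$ and applying Theorem 6.1 completes the proof. ∎

### A.4 Proof of Theorem 6.3

Write $k_*=k_{\mu_*}$. First-order optimality gives $k_*\ge\|k_*\|^2$ on $\mathcal X$, with equality on the support of $\mu_*$. So $\|k_x-k_*\|\le\kappa$, again with equality on the support. The minimum energy is less than $1$, so $\kappa>0$ and $\mu_*$ is not a point mass. For any $\mu$,

$$
\sup_{\|g\|\le1}\Delta_\mu(g)^2=\max_x\|k_x-k_\mu\|^2\ge\int\|k_x-k_\mu\|^2d\mu_*(x)=\kappa^2+\|k_\mu-k_*\|^2. \tag{16}
$$

**Part (a).** The lower bound follows from $g=0$ and (16). Taking $\mu=\mu_*$ gives
$$\Phi(a,b)\le\max_{0\le t\le1}\{a(1-t^2)^{\theta/2}+\kappa bt\}<a+\kappa b.$$

**Part (b).** Let $\mu$ be uniform. Since $k>0$, every $g$ in the unit ball oscillates by at most $\sqrt2$. Hence $\Delta_\mu(g)\le\sqrt2(1-v(g))$. Since $v^\alpha\le1-\alpha(1-v)$, we get $\Psi_{a,b}(\mu,g)\le a$ whenever $\sqrt2b\le\alpha a$.

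**Part (c).** The condition $\nu\ge\nu_c$ is equivalent to $\nu+\theta\ge2$. In particular $\nu>1$, so $k$ is $C^2$ and RKHS functions are $C^1$. We first show that a plateau reduces the cost of waiting:

$$
\Delta_{\mu_*}(g)\le\|g\|\big(\kappa-c\,v(g)^{2\theta/d}\big),\qquad\text{for some }c\in(0,\kappa]. \tag{17}
$$

We need two estimates. First, $S(\omega)\le C|\omega|^{-d-2(2-\theta)}$ and $0<\theta<1$. Cauchy–Schwarz therefore gives, for $r=|x-x'|$,

$$
|\nabla u(x)-\nabla u(x')|\le\|u\|\Big(\int|\omega|^2\min\{4,r^2|\omega|^2\}S\Big)^{1/2}\le C\|u\|r^{1-\theta}. \tag{18}
$$

Second, for a unit vector $e$, the second derivative of $k_x-k_*$ at $x$ in direction $e$ is
$$-\int d\mu_*(y)\int(e\cdot\omega)^2\big(1-\cos(\omega\cdot(x-y))\big)S(\omega).$$
This is negative because $\mu_*$ is not a point mass. By continuity and compactness, there is $r_0>0$ such that, for $x,x'\in\mathcal X$ with $r\le r_0$,

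$$
|\nabla(k_x-k_*)(x)-\nabla(k_x-k_*)(x')|\ge cr. \tag{19}
$$

To prove (17), we may assume that $\|g\|=1$ and $v=v(g)>0$. Some cube of diameter at most $r_0$ contains a part of $\arg\max g$ of volume at least $cv$. So $g$ has interior maximisers $x,x'$ with $cv^{1/d}\le r\le r_0$, and $\nabla g$ vanishes at both.

Put $p=\Delta_{\mu_*}(g)=\langle g,k_x-k_*\rangle$ and $u=k_x-k_*-pg$. Then (18) and (19) give $\|u\|\ge cr^\theta$. On the other hand, $\|u\|^2\le\kappa^2-p^2\le2\kappa(\kappa-p)$. This proves (17).

For any $g$ in the unit ball, put $t=\|g\|$, $y=v(g)^{2\theta/d}$ and $z=\max\{1-t,y\}\le1$. By (17),
$$\kappa-\Delta_{\mu_*}(g)\ge c(1-t+ty)\ge cz.$$
Since $d\alpha=\nu\theta$, we have $v(g)^\alpha=y^{\nu/2}$, and therefore
$$(1-t^2)^{\theta/2}v(g)^\alpha\le2z^{(\theta+\nu)/2}\le2z.$$
Thus $\Psi_{a,b}(\mu_*,g)\le\kappa b+(2a-cb)z\le\kappa b$ whenever $b\ge2a/c$.

**Part (d).** Let $\mu$ attain $\Phi(a,b)$. If $k_\mu\ne k_*$, the claim follows from (16), so assume that $k_\mu=k_*$.

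Let $x\in(0,1)^d$ lie in the support of $\mu_*$, and put $g_0=(k_x-k_*)/\kappa$. Then $\|g_0\|=1$, $\Delta_{\mu_*}(g_0)=\kappa$, and $x$ is the unique maximiser of $g_0$ on $\mathcal X$. We flatten this maximum at small cost. Since $\nu+\theta<2$ and $\theta<1$, we can choose $p$ with

$$
\frac{2\nu}{2-\theta}<p<\min\{2\nu,2\}.
$$

Let $g_1$ be the part of $g_0$ at frequencies $|\omega|\le1/r$. We have $|\hat g_0|\le2S/\kappa$ and $\int|\omega|^pS<\infty$. Therefore

$$
\|g_1-g_0\|_\infty+\|g_1-g_0\|^2\le Cr^p,\qquad \|\partial^jg_1\|_\infty\le C_jr^{p-|j|}\quad(|j|\ge2).
$$

As $r\to0$, a maximiser $x_1$ of $g_1$ on $\mathcal X$ tends to $x$. For small $r$ it is interior, so $\nabla g_1(x_1)=0$. By Taylor's theorem, the derivative bounds extend to $|j|=0,1$ for the function $g_1-g_1(x_1)$, within distance $2r$ of $x_1$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Set

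$$
g_2=g_1+\chi\big((\cdot-x_1)/r\big)\big(g_1(x_1)-g_1\big).
$$

Then $g_2$ attains its maximum over $\mathcal X$ throughout the ball of radius $r$ about $x_1$. The derivative bounds and (4) give $\|g_2-g_1\|_\infty\le Cr^p$ and $\|g_2-g_1\|\le Cr^{p-\nu}$.

Put $t=r^{2(p-\nu)}$, which tends to $0$ and is at least $r^p$. Since $|\langle g_0,u\rangle|\le2\|u\|_\infty/\kappa$, expanding the square gives $\|g_2\|^2\le1+Ct$. For a large constant $C'$, the function $g=(1-C't)g_2$ satisfies
$$1-\|g\|^2\ge t,\qquad v(g)\ge cr^d,\qquad\Delta_{\mu_*}(g)\ge\kappa-Ct.$$
Consequently,
$$\Psi_{a,b}(\mu,g)\ge\kappa b+c\,a\,r^{p\theta}-C\,b\,r^{2(p-\nu)}.$$
Our choice of $p$ gives $p\theta<2(p-\nu)$, so the right side exceeds $\kappa b$ for small $r$.

Finally, we check the support condition for small $\lambda$. Partition $\mathcal X$ into $\lceil1/\lambda\rceil^d$ cubes. Within each cube, $k$ is bounded below by a constant depending only on $\nu$ and $d$. Cauchy–Schwarz then gives $\|k_*\|^2\ge c(\nu,d)\lambda^d$. If $\mu_*$ were supported on the boundary, the value of $k_*$ at the centre of $\mathcal X$ would be exponentially small in $1/\lambda$. For small $\lambda$, this contradicts $k_*\ge\|k_*\|^2$. ∎
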